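# Back-Propagation with Additive Noise Is Consistent Without Early Stopping

Claude

*Autonomous unpublished manuscript*

***Abstract*—Holmström and Koistinen proved that training with additive noise is consistent when the noisy loss is minimized globally over a compact weight set and the number of noisy samples is sent to infinity first. We prove consistency for the back-propagation algorithm itself. The network has logistic hidden layers of any fixed number and linear outputs. All weights are trained from a random start, with no constraint, penalty, or stopping rule. If the noise level satisfies $h_n\to0$ and $nh_n^k\to\infty$, where $k$ is the input dimension, then the clipped output converges almost surely to the optimal mapping, uniformly over all steps after an explicit initial period. The width may grow at any rate faster than $\log n$. We also obtain minimax rates with polynomial width and show that both conditions on the noise level are necessary. Finally, we exhibit problems on which the same algorithm is inconsistent without noise. On these problems noise provably improves generalization.**

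## I. Introduction

A LARGE network that is trained long enough can learn the random errors in its training set. One remedy is to stop training early. Another is to perturb each training vector with fresh noise whenever it is presented. This paper shows that the second remedy makes the first asymptotically unnecessary.

The basic consistency theorem for additive noise is due to Holmström and Koistinen [1, Theorems 3 and 6]. From $n$ training vectors they generate $r$ noisy ones and minimize the resulting loss over a compact weight set. The minimizers approach the optimal weights when first $r$ and then $n$ tends to infinity. As they point out, practical training uses a finite $r$ and need not find a global minimum. Their theorem therefore does not describe the weights computed by back-propagation [2]. They also leave open when noise is guaranteed to help.

Later work connected noise with kernel regression [3] and with smoothness penalties [4]–[6]. Bounds that depend on the complexity of the model appear in [7], and random feature and linear models are analyzed in [8], [9]. The closest result on training with noise is [10]. It gives optimal rates over Sobolev classes for kernel gradient descent, using early stopping or weight decay. For networks trained by gradient descent without noise, consistency and rates are proved in [11]–[13] for a prescribed number of steps. Stopping is avoided in [14] by adding a rapid oscillation to the activation function, in the regime where the network acts as a kernel method. For negative results on interpolation see [14]–[16].

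Our main result, Theorem 2, replaces the global minimizer of [1] by the iterates of back-propagation. The weights are unrestricted, the iterated limit becomes a bound uniform in $r$, and the limit is optimal among all mappings with the given output range. Theorems 3 and 4 give the optimal rate and the converse, and Theorem 5 separates noisy from noiseless training. We know of no earlier consistency theorem for ordinary logistic networks that bounds neither their width nor their training time from above.

The proof divides training into two periods. During a short first period the hidden layers hardly move, and the output layer brings the noisy loss near the optimal value. This mechanism is known from [17] and [12]. Afterwards the weights may travel arbitrarily far, and we show only that the noisy loss never rises appreciably. This is enough because, as observed in [1], the noisy and true losses can be compared without reference to the structure of the network.

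Section II develops the consistency theory. Section III treats the choice of the noise level, Section IV compares noisy with noiseless training, and Section V summarizes. All proofs are in the Appendix.

## II. Analyzing Back-Propagation with Noise

### A. The Noisy Loss Function

Let $Z=(X,Y)$ take values in $\mathbf R^k\times\mathbf R^m$, with $E\|Y\|^2<\infty$, and let $Z_i=(X_i,Y_i)$ be independent copies of $Z$. Write $\mu$ for the distribution of $X$ and $g^*(x)=E(Y\mid X=x)$. Norms of vectors and matrices are Euclidean unless marked otherwise.

The noise is a vector $(S,T)$ in $\mathbf R^k\times\mathbf R^m$, independent of the data, with finite moments of all orders. We assume that $S$ has a density $K$. The choice $T=0$ is allowed. A noisy training vector of level $h\in[0,1]$ is

$$\tilde Z=(\tilde X,\tilde Y)=(X_I+hS,\;Y_I+hT), \tag{1}$$

where $I$ is an independent uniform index in $\{1,\dots,n\}$. For $h>0$ and fixed data, $\tilde X$ has the density

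$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-k}K(x/h).$$

For a Borel mapping $g:\mathbf R^k\to\mathbf R^m$, define

$$\lambda_h^{(n)}(g)=E\|\tilde Y-g(\tilde X)\|^2,\qquad \lambda_h(g)=E\|Y-g(X+hS)\|^2 .$$

The data and $g$ are held fixed in these expectations. Thus $\lambda_0$ is the ordinary test loss, and $\lambda_h$ is the test loss with the input noise left on. With $\lambda^*=\lambda_0(g^*)$,

$$\lambda_h(g)=\lambda^*+E\|g(X+hS)-g^*(X)\|^2. \tag{2}$$

The level $h_n\in(0,1]$ may be any Borel function of $Z_1,\dots,Z_n$. Our condition on it is

$$h_n\to0,\qquad nh_n^k\to\infty\qquad\text{with probability 1.} \tag{3}$$

*Proposition 1:* Under (3), with probability 1, for every $M<\infty$,

$$\sup_{\|g\|_\infty\le M}\big|\lambda^{(n)}_{h_n}(g)-\lambda_{h_n}(g)\big|\to0 .$$

If $X$ has a density, then $\lambda_{h_n}$ may be replaced by $\lambda_0$.

This extends [1, Theorem 4] by standard $L_1$ methods [19]. It needs no joint density, no moment of $Y$ beyond the second, and only the input dimension in (3).

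### B. Training Without a Stopping Rule

Let $\sigma(t)=1/(1+e^{-t})$, applied coordinatewise. A network with $D$ hidden layers of width $N\ge4$ computes

$$u^0=x,\qquad u^i=\sigma(W^iu^{i-1}+\beta^i)\quad(1\le i\le D),\qquad g(x,w)=Au^D. \tag{4}$$

Here $w=(A,\theta)$, and $\theta$ collects the $W^i$ and $\beta^i$. The depth is fixed, while $N=N_n$ is a nonrandom sequence. Put $l(z,w)=\|y-g(x,w)\|^2$ and $\Lambda(w)=\lambda_h^{(n)}(g(\cdot,w))$.

*Procedure 1:* Starting from $w_0$, repeat for $r=1,2,\dots$:

1) Draw $\tilde Z_r$ from (1), using a fresh index and fresh noise.
2) Set $w_r=w_{r-1}-\eta_r\nabla_wl(\tilde Z_r,w_{r-1})$.

Write $g_r^{(n)}=g(\cdot,w_r)$, $t_r=\eta_1+\dots+\eta_r$, and

$$b=n+N+\|w_0\|+\max_{i\le n}\|Z_i\|.$$

The steps $\eta_r>0$ are chosen before training and may depend on the data and on $w_0$. Throughout the paper they satisfy

$$t_r\to\infty,\qquad \sum_{r\ge1}\eta_r^2(1+t_r)^q\le b^{-q}, \tag{5}$$

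where $q=q(k,m,D)\ge4$ is fixed in the proof of Proposition 2. An example is $\eta_r=1/(r+r_0)$ with an integer $r_0\ge C_qb^q$. The first condition in (5) prevents the steps from acting as a hidden stopping rule.

Below, $C$ and $c$ are positive constants whose values may change. They depend only on $k,m,D$ and the noise distribution unless we say otherwise.

*Proposition 2:* Fix the data, $h$, $w_0$, and an $m\times N$ matrix $A^*$ with $\|A^*\|\le1$. With probability at least $1-Cb^{-2}$, for all $0\le r\le s$,

$$\Lambda(w_s)\le\Lambda(w_r)+2/b, \tag{6}$$

$$\|w_s-w_0\|\le\sqrt{(1+\Lambda(w_0))t_s}+1/b, \tag{7}$$

$$\sum_{j=1}^s\eta_j\big[\Lambda(w_{j-1})-\Lambda(A^*,\theta_{j-1})\big]\le\tfrac12\|A_0-A^*\|^2+1/b. \tag{8}$$

Inequalities (6) and (7) also hold if the output units are logistic.

The experiments in [1] use logistic outputs. For such networks the two propositions already exclude overtraining.

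*Theorem 1:* Let the output units be logistic, let the widths and initial weights be arbitrary, and assume (3). With probability 1,

$$\lim_{n\to\infty}\ \sup_{r\le s}\big[\lambda_{h_n}(g_s^{(n)})-\lambda_{h_n}(g_r^{(n)})\big]=0 .$$

If $X$ has a density, the same holds for $\lambda_0$.

Thus even a stopping rule that knows the true loss gains nothing asymptotically.

### C. Reaching the Optimal Mapping

From now on the outputs are linear, as in (4). The initial weights are drawn independently of one another and of the data, using a scale $\rho>0$.

*Procedure 2:*

1) Draw the entries of $W^1$ and $\beta^1$ uniformly from $[-\rho,\rho]$.
2) For $i\ge2$, draw the entries of $W^i$ from the normal distribution with mean $0$ and variance $1/N$, and set $\beta^i=0$.
3) Set $A=0$.

We describe a class of mappings that can be read from the initial hidden layers. Let $(v,\beta)$ be uniform on $[-\rho,\rho]^{k+1}$ and let $\xi$ be standard normal. For $0\le s\le1$, put $\Phi(s)=E\sigma(\sqrt s\,\xi)^2$ and $\Psi(s)=E\sigma'(\sqrt s\,\xi)$. Define

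$$s_1(x)=E\sigma(v\cdot x+\beta)^2,\qquad s_{i+1}=\Phi(s_i),\qquad \chi(x)=\prod_{i=1}^{D-1}\Psi(s_i(x)).$$

Let $\mathcal F_\rho(B)$ consist of the bounded continuous mappings

$$F(x)=\chi(x)\,E[\psi(v,\beta)\sigma(v\cdot x+\beta)],$$

where $\psi$ is Borel, takes values in $\mathbf R^m$, and satisfies $\|\psi\|_\infty\le B$. The initial period of training ends at

$$r_n=\min\{r:t_r\ge N_n^{-1/2}\}.$$

For the steps $1/(r+r_0)$ we have $r_n\le r_0$.

*Proposition 3:* Fix the data and $h$, and put $\Lambda_0=E\|\tilde Y\|^2$. Let $F\in\mathcal F_\rho(B)$ with $1\le B\le3^{-D}\sqrt N$, and let $0<\epsilon\le1$. With probability at least $1-C(n+N)^{-2}-Ce^{-cN\epsilon^2}$,

$$\sup_{r\ge r_n}\Lambda(w_r)^{1/2}\le\lambda_h^{(n)}(F)^{1/2}+CB\Big[\epsilon+\frac{\sqrt{1+\Lambda_0}}{N^{1/4}}+P(\|\tilde X\|>\sqrt N)^{1/2}\Big]. \tag{9}$$

Let $[y]_L$ be the projection of $y$ onto the ball of radius $L$ about the origin. Fix any $L>0$ and measure the error of a mapping by

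$$\mathcal E_h(g)=E\big\|[g(X+hS)]_L-[g^*(X)]_L\big\|^2 .$$

The mapping $[g^*]_L$ minimizes $\lambda_0$ among all mappings bounded by $L$. If $\|g^*\|_\infty\le L$, then $\mathcal E_h(g)=\lambda_h([g]_L)-\lambda^*$. Clipping plays no part in training.

*Theorem 2:* Use Procedures 1 and 2 with a fixed $\rho>0$. Suppose that (3) holds and $N_n/\log n\to\infty$. For every distribution with $E\|Y\|^2<\infty$,

$$\lim_{n\to\infty}\ \sup_{r\ge r_n}\mathcal E_{h_n}(g_r^{(n)})=0 \tag{10}$$

with probability 1. If $X$ has a density, then also

$$\lim_{n\to\infty}\ \sup_{r\ge r_n}\mathcal E_0(g_r^{(n)})=0 \tag{11}$$

with probability 1.

Statement (11) concerns clean test inputs and covers all the data distributions of [1]. It gives the iterated limit $\lim_n\limsup_r$ used there, and every joint limit with $r\ge r_n$. Statement (10) also covers singular distributions. By Jensen's inequality, averaging the clipped output over the test noise does not increase its error.

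In classification, $Y$ is the unit vector of the correct class and we take $L=1$. Clipping does not change which output is largest. The network classifier therefore exceeds the Bayes error probability by at most $\sqrt{2\mathcal E_0}$, or by $\sqrt{2\mathcal E_h}$ with the noise left on.

## III. Choosing the Noise Level

In this section $S$ is standard normal, $T=0$, and $h>0$ is nonrandom.

### A. A Level That Gives the Optimal Rate

Suppose that, for some $M<\infty$ and $0<\alpha\le1$,

$$\|X\|\le M,\quad E(\|Y\|^2\mid X)\le M,\quad \|g^*\|_\infty\le L,\quad \|g^*(x)-g^*(x')\|\le M\|x-x'\|^\alpha \tag{12}$$

for all $x,x'\in\mathbf R^k$. Let $\mathcal N(h)$ be the least number of Borel sets of diameter at most $h$ that partition the support of $\mu$. Constants in this subsection may also depend on $M,L,\alpha$, and on $d$ below.

The loss bounds of [1] use the $L_1$ error of $f_{n,h}$. A squared Hellinger distance gives a sharper bound near the optimum. We control it through a chi-square integral of the kind studied in [20].

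*Proposition 4:* Under (12), there is a function $\Delta_n\ge0$ of the data with

$$E\Delta_n\le C\big(h^{2\alpha}+\mathcal N(h)/n\big)$$

and the following property. For every $\delta\ge0$ and every Borel $g$ with $\lambda_h^{(n)}(g)\le\lambda_h^{(n)}(g^*)+\delta$,

$$\mathcal E_h(g)+\int\|[g]_L-g^*\|^2\,(K_h*\mu)\,dx\le C\delta+\Delta_n .$$

*Theorem 3:* Assume (12) and $\mathcal N(h)\le Mh^{-d}$ for $0<h\le1$, where $d>0$. Use Procedures 1 and 2 with

$$h_n=n^{-1/(2\alpha+d)},\qquad \rho=\rho_n=n^{1/\alpha},\qquad N_n\ge(n\rho_n^{k+1})^4 .$$

Then

$$E\sup_{r\ge r_n}\mathcal E_{h_n}(g_r^{(n)})\le Cn^{-2\alpha/(2\alpha+d)} .$$

If $X$ is supported on a cube in $\mathbf R^k$ and has a density bounded away from zero and infinity there, then $\mathcal E_0$ has the same rate with $d=k$.

For uniform inputs on a $d$-dimensional cube, no estimator has a better worst-case rate [21]. The exponent depends on the dimension of the data, although the noise is added in all $k$ coordinates.

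### B. Levels That Fail

*Theorem 4:* Let $m=L=1$, fix $\rho$, and let $h_n\in(0,1]$ violate either condition in (3). There is a distribution with $X$ uniform on $[0,1]^k$ and $Y\in\{-1,1\}$ such that, if $N_n$ grows fast enough,

$$\limsup_{n\to\infty}E\inf_{r\ge r_n}\mathcal E_0(g_r^{(n)})>0 .$$

Hence, for Gaussian noise of nonrandom level, (3) is necessary and sufficient for (11) to hold for all the distributions and widths admitted there.

## IV. Comparison with Noiseless Training

With $h=0$, Procedure 1 is ordinary on-line back-propagation.

*Theorem 5:* Let $k=m=D=1$ and $\rho=L=1$. Let $X$ be uniform on $[0,1]$, let $Y\in\{-1,1\}$, and suppose that $g^*$ is continuous with $\max_{[0,1]}|g^*|<1$. There are an absolute constant $C_0$ and a constant $c_0=c_0(g^*)>0$ with the following property. If $h=0$ and $N_n\ge e^{C_0n}$, then with probability 1, for all large $n$, the weights $w_r$ converge and

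$$\lim_{r\to\infty}\mathcal E_0(g_r^{(n)})\ge c_0 .$$

Theorem 2 applies to the same data, network, initial weights, and steps. It shows that any noise satisfying (3) removes this error. We thus have explicit conditions under which noise is guaranteed to improve generalization.

An interpolating network could be consistent if it reached the training labels through narrow spikes, as in [14]. The proof shows that the trained network is close to a polynomial of degree $O(n)$, and that such a polynomial cannot form so many narrow spikes. The bound on the training path follows the method of [22]. The polynomial estimate is related to the local growth estimates of Donnelly and Fefferman [23].

## V. Conclusions

Training with additive noise is consistent without global optimization, a compact weight set, or an iterated limit. Back-propagation reaches a nearly optimal mapping after an explicit number of steps and remains nearly optimal for all later steps. The classical conditions on the noise level are exactly the right ones, and a suitable level gives the minimax rate.

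The results have limits. They concern layered logistic networks and the mappings they compute, whereas [1] treats the weights of an abstract fixed network. Theorems 2 and 3 use linear, clipped outputs, and for singular data they keep the noise on during testing. The rates cover smoothness up to one, and the polynomial bounds on width and training time have large exponents. Theorem 5 is proved for one input and exponentially wide networks.

## Appendix

Besides Doob's inequality, we use four standard facts.

- If changing any one of $n$ independent arguments changes a function by at most $a$, then a deviation from its mean by more than $t$ has probability at most $2e^{-2t^2/(na^2)}$ [24].
- Let $N$ independent variables each be bounded in absolute value by $a/N$, or by the absolute value of a centered normal variable with standard deviation at most $a/N$. Their sum deviates from its mean by more than $t$ with probability at most $Ce^{-cNt^2/a^2}$ [25].
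- An $N\times N$ matrix of independent centered normal entries of variance $1/N$ has operator norm at most 3, except with probability $2e^{-N/2}$ [25].
- A function analytic and bounded by $M$ on $|\operatorname{Im}z|\le1/2$ is within $CMe^{-cj}$ of a polynomial of degree at most $j$, uniformly on $[0,1]$ [26, Theorem 8.2].

*Proof of Proposition 1:* Let $\phi$ be Borel with $|\phi|\le1$. Put $\nu(G)=E[\phi(Y)1_G(X)]$, let $\nu_n$ be its empirical version, and set $J_n(h)=\int|K_h*(\nu_n-\nu)|$. We first show that $J_n(h_n)\to0$ almost surely.

Fix $\epsilon>0$. Choose a bounded, compactly supported $K'$ with $0\le K'\le K$ and $\int(K-K')\le\epsilon$. Choose a ball $G$ with $\mu(G^c)\le\epsilon$. Replacing $K$ by $K'$ and restricting both measures to $G$ changes $EJ_n(h)$ by at most $4\epsilon$. The new convolution has mean zero, is supported in a fixed bounded set, and has integrated variance at most $\int K'^2/(nh^k)$. The Cauchy–Schwarz inequality gives

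$$EJ_n(h)\le4\epsilon+C_\epsilon(nh^k)^{-1/2},\qquad 0<h\le1,$$

with $C_\epsilon$ independent of $n$ and $h$. One observation changes $J_n(h)$ by at most $2/n$. Hence $J_n(h)\le EJ_n(h)+\epsilon$, except with probability $2e^{-n\epsilon^2/2}$.

Dilation is continuous in $L_1$, so there is $\gamma<1$ with $\int|K_h-K_{h'}|\le\epsilon$ whenever $\gamma h'\le h\le h'$. Apply the preceding bound at the $O(\log n)$ points $\gamma^j\in[n^{-1/k},1]$. The Borel–Cantelli lemma and (3) give $\limsup J_n(h_n)\le7\epsilon$, as required.

Suppose that $Y$ is bounded and $T=0$. Expand the squares in $\lambda_h^{(n)}(g)-\lambda_h(g)$. One term is $n^{-1}\sum\|Y_i\|^2-E\|Y\|^2$. The others integrate $\|g\|^2$ or a coordinate of $g$ against $K_h*(\nu_n-\nu)$, with $\phi$ constant or proportional to a coordinate of $y$. All terms tend to zero uniformly over $\|g\|_\infty\le M$. If $X$ has a density, so does $\nu$, and $K_h*\nu\to\nu$ in $L_1$. This gives the assertion for $\lambda_0$.

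In general, replace $Y$ by $Y1_{\{\|Y\|\le R\}}$ and $T$ by $0$. By Minkowski's inequality, the square root of each loss changes by at most

$$\Big(\frac1n\sum_i\|Y_i\|^21_{\{\|Y_i\|>R\}}\Big)^{1/2}+\big(E\|Y\|^21_{\{\|Y\|>R\}}\big)^{1/2}+h_n(E\|T\|^2)^{1/2}.$$

The losses remain uniformly bounded almost surely. Let $n\to\infty$ and then $R\to\infty$. □

*Proof of Proposition 2:* Call a function of $(z,w)$ *moderate* if its norm is at most $C(b+\|z\|+\|w\|)^p$, with $p$ depending only on $k,m,D$. Since $\sigma,\sigma',\sigma''$ are bounded and $N\le b$, the chain rule shows that $l$ and its first two $w$-derivatives are moderate. We have $\|\tilde Z\|\le b+\|(S,T)\|$, and the noise has all moments. Thus $\Lambda$ can be differentiated twice under the expectation, and it is moderate together with these derivatives.

Let $V(w)$ be any of $\Lambda(w)$, $w$, and $\frac12\|A-A^*\|^2$. Since $\eta_r\le1$, Taylor's formula gives

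$$V(w_s)=V(w_0)-\sum_{r=1}^s\eta_rV'(w_{r-1})\nabla\Lambda(w_{r-1})+e_s,\qquad e_s=\sum_{r=1}^s(\eta_r\xi_r+\eta_r^2\zeta_r). \tag{A1}$$

Here $\xi_r=V'(w_{r-1})[\nabla\Lambda(w_{r-1})-\nabla l(\tilde Z_r,w_{r-1})]$ is a martingale difference. Both $\xi_r$ and $\zeta_r$ are moderate functions of $(\tilde Z_r,w_{r-1})$.

Let $\tau$ be the first index at which (7) fails. The event $\{r\le\tau\}$ is determined before step $r$, and on it $w_{r-1}$ satisfies (7). Consequently, for some $p_1=p_1(k,m,D)\ge0$,

$$E\big[(\|\xi_r\|^2+\|\zeta_r\|^2)1_{\{r\le\tau\}}\big]\le C\,b^{p_1}(1+t_r)^{p_1}.$$

Set $q=p_1+4$. Apply Doob's inequality to the terms $\eta_r\xi_r$ and Minkowski's inequality to the terms $\eta_r^2\zeta_r$. By (5),

$$E\sup_{s\le\tau}\|e_s\|^2\le Cb^{-4}.$$

Except with probability $Cb^{-2}$, we therefore have $\sup_{s\le\tau}\|e_s\|\le1/b$ for all three choices of $V$.

On this event, (A1) with $V=\Lambda\ge0$ gives

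$$\sum_{r\le s}\eta_r\|\nabla\Lambda(w_{r-1})\|^2\le1+\Lambda(w_0)$$

for every finite $s\le\tau$. The choice $V=w$ and the Cauchy–Schwarz inequality now give (7) for these $s$. Hence $\tau=\infty$. Subtracting two instances of (A1) with $V=\Lambda$ gives (6). These arguments apply to either kind of output unit.

For linear outputs, $\Lambda$ is convex in $A$, so

$$\langle A-A^*,\nabla_A\Lambda(A,\theta)\rangle\ge\Lambda(A,\theta)-\Lambda(A^*,\theta).$$

The third choice of $V$ then gives (8). □

*Proof of Theorem 1:* Since $b\ge n$, (6) holds for all large $n$ almost surely. The outputs are bounded by $\sqrt m$, so Proposition 1 applies to all iterates at once. □

The density argument in the next lemma is classical (cf. [27]).

*Lemma 1:*

a) For every $\rho>0$ and every probability measure $\nu$ on $\mathbf R^k$, the union of the classes $\mathcal F_\rho(B)$ is dense in $L_2(\nu;\mathbf R^m)$.

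b) Under (12), for $\rho\ge2\pi$ there is $F\in\mathcal F_\rho(C\rho^{k+1})$ with $\|F(x)-g^*(x)\|\le C\rho^{-\alpha}$ for $\|x\|\le M+1$. Here $C$ may depend on $M,L,\alpha$.

*Proof:* We may treat each output separately. The identity $\frac d{ds}E\phi(\sqrt s\xi)=\frac12E\phi''(\sqrt s\xi)$ shows that $\Phi$ and $\Psi$ are Lipschitz on $[0,1]$. Also $c\le\Psi\le1/4$ there. Further,

$$s_1(x)=E\,\Theta(v\cdot x/\rho),\qquad \Theta(t)=\tfrac12\int_{t-1}^{t+1}\sigma(\rho y)^2dy,$$

and $|\Theta'|\le1/2$. Thus $\chi$ and $1/\chi$ are bounded and Lipschitz, uniformly in $\rho$. We shall use the facts that $|\sigma|\le1$ on $|\operatorname{Im}z|<\pi/2$, and that $\sigma'$ has the nowhere vanishing Fourier transform $\pi t/\sinh\pi t$.

a) The union is a linear space. If $\phi$ is orthogonal to it, then

$$\int\sigma(v\cdot x+\beta)\chi(x)\phi(x)\,\nu(dx)=0$$

for almost all $(v,\beta)$ in the cube, and by continuity for all of them. By analyticity this extends to every real $\beta$. Differentiate in $\beta$ and take Fourier transforms. We obtain $\int e^{itv\cdot x}\chi\phi\,d\nu=0$ for all real $t$ and all $v\in[-\rho,\rho]^k$. Hence $\phi=0$ in $L_2(\nu)$.

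b) Multiply $g^*/\chi$ by a fixed smooth cutoff equal to 1 on $\|x\|\le M+1$, and call the product $G$. Put $\Omega=\rho/(4M+4)$. Fix a real Schwartz function of integral 1 whose Fourier transform is supported in the unit ball. Convolving $G$ with this function at scale $1/\Omega$ gives

$$G_\Omega(x)=\int_{\|v\|\le\Omega}\gamma(v)e^{iv\cdot x}dv,\qquad |\gamma|\le C,\qquad \|G_\Omega-G\|_\infty\le C\rho^{-\alpha}.$$

The function $\phi(t)=\sigma(t+\pi)-\sigma(t)$ is bounded by $Ce^{-|t|}$, and $\kappa=\int\phi(t)e^{-it}dt=2i\pi/\sinh\pi\ne0$. Therefore

$$e^{iv\cdot x}=\kappa^{-1}\int\phi(v\cdot x+\beta)e^{-i\beta}d\beta .$$

Insert this in the formula for $G_\Omega$. Since $|v\cdot x|\le\rho/4$, restricting to $|\beta|\le\rho/2$ causes an error of at most $C\rho^ke^{-\rho/4}\le C\rho^{-\alpha}$. The real part of what remains has the form $\int\psi_0(v,\beta)\sigma(v\cdot x+\beta)\,dv\,d\beta$ over the cube, with $|\psi_0|\le C$. Take $\psi=(2\rho)^{k+1}\psi_0$ and multiply by $\chi$. □

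*Lemma 2:* Fix $F\in\mathcal F_\rho(B)$, a probability measure $\nu$, and $0<\epsilon\le1$. There is a matrix $A^*$, depending on $w_0$, such that with probability at least $1-Ce^{-cN\epsilon^2}$ the initial network satisfies

$$\|W^i\|_{\rm op}\le3\quad(2\le i\le D),\qquad \|A^*\|\le3^DB/\sqrt N,\qquad \|A^*u^D-F\|_{L_2(\nu)}\le B\epsilon .$$

*Proof:* By scaling, let $B=1$. Let $A^1$ have columns $\psi(v_j,\beta_j)/N$, where $(v_j,\beta_j)$ are the weights of the $j$th unit in the first layer. Define $A^i=A^{i-1}(W^i)^{\mathsf T}$ and $A^*=A^D$. Let $H$ be the event that the stated operator norm bounds hold. Then $P(H^c)\le2De^{-N/2}$, and $\|A^i\|\le3^{i-1}/\sqrt N$ on $H$.

Fix $x$ and an output coordinate, and let $a^i$ be the corresponding row of $A^i$. Put $\hat s_i=\|u^i\|^2/N$. The variables $a^1\cdot u^1$ and $\hat s_1$ are averages of $N$ independent variables bounded by 1. Their means are the chosen coordinate of $F(x)/\chi(x)$ and $s_1(x)$. For $i\ge2$,

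$$a^i\cdot u^i=\sum_{j=1}^N(W_j^i\cdot a^{i-1})\,\sigma(W_j^i\cdot u^{i-1}),$$

where $W_j^i$ is the $j$th row of $W^i$. Condition on the earlier layers. By Gaussian integration by parts, this sum has mean $(a^{i-1}\cdot u^{i-1})\Psi(\hat s_{i-1})$. The mean of $\hat s_i$ is $\Phi(\hat s_{i-1})$. If the earlier operator norms are at most 3, then $W_j^i\cdot a^{i-1}$ has standard deviation at most $3^D/N$. Both quantities then deviate from their conditional means by more than $t$ with probability at most $Ce^{-cNt^2}$.

Let $e(x)=\|A^*u^D(x)-F(x)\|$. Since $\Phi$ and $\Psi$ are bounded and Lipschitz, induction over the layers gives

$$P(H\cap\{e(x)>t\})\le Ce^{-cNt^2}\qquad\text{for all }x\text{ and }t>0 .$$

With a smaller $c$, it follows that $E[1_He^{cNe(x)^2}]\le C$. Jensen's inequality and Fubini's theorem give $E[1_H\exp(cN\int e^2d\nu)]\le C$. Markov's inequality completes the proof. □

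*Proof of Proposition 3:* Apply Lemma 2 with $\nu$ the distribution of $\tilde X$. On its event $\|A^*\|\le1$, so we can apply Proposition 2 conditionally on $w_0$. Both conclusions hold with the stated probability.

For $r<r_n$, (7) gives

$$\|w_r-w_0\|\le\delta:=2\sqrt{1+\Lambda_0}\,N^{-1/4}.$$

Let $d_i$ be the distance between the values of $u^i(x)$ at $w_r$ and at $w_0$. Every hidden vector has norm at most $\sqrt N$. Hence, for $\|x\|\le\sqrt N$,

$$d_1\le\delta\sqrt{N+1},\qquad d_i\le\delta\sqrt{N+1}+3d_{i-1}.$$

So $A^*u^D(x)$ changes by at most $CB\delta$ for these $x$. For all $x$ it changes by at most $3^DB$, because $d_D\le\sqrt N$. By Minkowski's inequality,

$$\Lambda(A^*,\theta_r)^{1/2}\le\Gamma:=\lambda_h^{(n)}(F)^{1/2}+CB\big[\epsilon+\delta+P(\|\tilde X\|>\sqrt N)^{1/2}\big]$$

for all $r<r_n$. Take $s=r_n$ in (8) and divide by $t_{r_n}\ge N^{-1/2}$. Since $A_0=0$ and $b\ge N$, some $r<r_n$ satisfies

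$$\Lambda(w_r)\le\Gamma^2+CB^2N^{-1/2}.$$

By (6), the same bound with a larger $C$ holds at every later step. Taking square roots gives (9). □

*Proof of Theorem 2:* Fix $\delta>0$. By Lemma 1a) there are $B\ge1$ and $F\in\mathcal F_\rho(B)$ with $\lambda_0(F)\le\lambda^*+\delta$. Since $F$ is bounded and continuous, Proposition 1 gives $\lambda_{h_n}^{(n)}(F)\to\lambda_0(F)$ almost surely. By the strong law of large numbers, $\Lambda_0$ stays bounded and $P(\|\tilde X\|>\sqrt{N_n})\to0$ almost surely.

For fixed $\epsilon$, the failure probabilities in Proposition 3 are summable in $n$. Apply the Borel–Cantelli lemma, and let first $\epsilon$ and then $\delta$ tend to zero along sequences. This gives

$$\limsup_n\ \sup_{r\ge r_n}\lambda_{h_n}^{(n)}(g_r^{(n)})\le\lambda^*\qquad\text{almost surely.} \tag{A2}$$

Let $M\ge L$. Projection onto a ball does not increase distances, so

$$\|y-[z]_M\|\le\|y-z\|+(\|y\|-M)_+ .$$

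Combining this with (A2), Minkowski's inequality, the strong law, and Proposition 1, we obtain

$$\limsup_n\ \sup_{r\ge r_n}\lambda_{h_n}([g_r^{(n)}]_M)\le\Big(\sqrt{\lambda^*}+\sqrt{E(\|Y\|-M)_+^2}\Big)^2 .$$

Since $[[z]_M]_L=[z]_L$, (2) gives $\mathcal E_h(g)\le\lambda_h([g]_M)-\lambda^*$. Letting $M\to\infty$ proves (10). The second assertion of Proposition 1 gives (11) in the same way. □

*Proof of Proposition 4:* We first show that every probability measure $\nu$ on the support of $\mu$ satisfies

$$\int\frac{K_h^2*\nu}{K_h*\nu}\,dx\le e\,\mathcal N(h). \tag{A3}$$

Let $\nu_j$ be $\nu$ conditioned on the $j$th cell of the partition, omitting null cells. The integrand is at most $\sum_j(K_h^2*\nu_j)/(K_h*\nu_j)$. By Jensen's inequality for $t\mapsto1/t$, the integral of the $j$th term is at most

$$\iiint\frac{K_h(x-y)^2}{K_h(x-y')}\,dx\,\nu_j(dy)\,\nu_j(dy')=\iint e^{\|y-y'\|^2/h^2}\nu_j(dy)\,\nu_j(dy')\le e .$$

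This proves (A3). Put $f_h=K_h*\mu$ and $H_n^2=\int(\sqrt{f_{n,h}}-\sqrt{f_h})^2$. Then

$$EH_n^2\le\int\frac{\operatorname{Var}f_{n,h}}{f_h}\le\frac{e\,\mathcal N(h)}n .$$

Write $\|g\|_n^2=\int\|g\|^2f_{n,h}$ and

$$\hat g(x)=\sum_ip_i(x)Y_i,\qquad p_i(x)=\frac{K_h(x-X_i)}{\sum_jK_h(x-X_j)} .$$

As in [3], $\hat g$ is the regression function of $\tilde Y$ on $\tilde X$. Hence

$$\lambda_h^{(n)}(g)=\lambda_h^{(n)}(\hat g)+\|g-\hat g\|_n^2 . \tag{A4}$$

Condition on $X_1,\dots,X_n$. By Jensen's inequality, the integrated squared bias of $\hat g$ is at most

$$\frac1n\sum_i\int\|g^*(X_i)-g^*(x)\|^2K_h(x-X_i)\,dx\le Ch^{2\alpha}.$$

Its integrated variance is at most $M\int\sum_ip_i^2f_{n,h}\le Me\,\mathcal N(h)/n$, by (A3) for the empirical measure. Thus $E\|\hat g-g^*\|_n^2\le C(h^{2\alpha}+\mathcal N(h)/n)$.

For $g$ as in the statement, (A4) gives $\|g-g^*\|_n\le\sqrt\delta+2\|\hat g-g^*\|_n$. Clipping does not increase the distance to $g^*$ and makes it at most $2L$. Therefore

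$$\Big(\int\|[g]_L-g^*\|^2f_h\Big)^{1/2}\le\sqrt\delta+2\|\hat g-g^*\|_n+2LH_n .$$

By (12), $\mathcal E_h(g)^{1/2}$ exceeds the left side by at most $Ch^\alpha$. Take $\Delta_n=C(\|\hat g-g^*\|_n^2+H_n^2+h^{2\alpha})$. □

*Proof of Theorem 3:* Since $\mathcal E_h\le4L^2$, it suffices to consider large $n$. Take $F$ from Lemma 1b), with $B=C\rho_n^{k+1}$. The probability

$$P(\|\tilde X\|>M+1)\le P(\|S\|>1/h_n)$$

decreases faster than every power of $n$. As $\|F\|_\infty\le B$, it follows that $\|F-g^*\|_n\le C/n$.

Apply Proposition 3 with $\epsilon=N_n^{-1/4}$, and note that $BN_n^{-1/4}\le C/n$. Except with probability $Cn^{-2}$,

$$\sup_{r\ge r_n}\Lambda(w_r)^{1/2}\le\lambda_{h_n}^{(n)}(g^*)^{1/2}+C\sqrt{1+\Lambda_0}/n .$$

Since $\lambda_{h_n}^{(n)}(g^*)\le C(1+\Lambda_0)$, Proposition 4 applies to all these iterates with $\delta=C(1+\Lambda_0)/n$. Also $E\Lambda_0\le M$. The expected supremum is thus at most

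$$C\big(n^{-1}+h_n^{2\alpha}+n^{-1}h_n^{-d}\big)\le Cn^{-2\alpha/(2\alpha+d)}.$$

For a density $f$ as in the last assertion, $f\le C_fK_h*f$ for all $h\le1$. The integral in Proposition 4 then bounds $\mathcal E_0/C_f$. □

*Proof of Theorem 4:* Let $X$ be uniform on the cube and $Y\in\{-1,1\}$. Fix $n$ and the data. By Lemma 1a), some $F$ is arbitrarily close to $\hat g$ in the norm $\|\cdot\|_n$. Proposition 3 and (A4) then show that

$$\sup_{r\ge r_n}\|g_r^{(n)}-\hat g\|_n\to0$$

in probability as $N\to\infty$. The density $f_{n,h}$ has a positive minimum on the cube, and $\mathcal E_0\le4$. By dominated convergence, all sufficiently large $N_n$ satisfy

$$E\sup_{r\ge r_n}|\mathcal E_0(g_r^{(n)})-\mathcal E_0(\hat g)|\le1/n .$$

It remains to bound $E\mathcal E_0(\hat g)$ from below along a subsequence.

Suppose that $nh_n^k\le M$ along a subsequence, and let $Y$ be a fair sign independent of $X$. Then

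$$E\mathcal E_0(\hat g)=E\sum_ip_i(X)^2\ge E\max_ip_i(X)^2 .$$

For the Gaussian kernel, $\max_ip_i(x)$ is nonincreasing in $h$. We may therefore take $h=(M/n)^{1/k}$. The sum $\sum_j\exp(-\|X-X_j\|^2/(2h^2))$ then has mean at most $(2\pi)^{k/2}M$, and $\min_j\|X-X_j\|/h$ is bounded in probability. Hence $\max_ip_i(X)$ exceeds a fixed positive number with probability at least $1/2$.

Suppose instead that $h_n\ge h_0>0$ along a subsequence. Let $Y=1$ on one half of the cube and $Y=-1$ on the other. On the cube, $p_i\ge a/n$ with $a=e^{-k/(2h_0^2)}$. With probability tending to 1, each label occurs at least $n/4$ times. Then $|\hat g|\le1-a/2$ while $|g^*|=1$, so $\mathcal E_0(\hat g)\ge a^2/4$. □

*Lemma 3:* Let $n\ge16$, and let $p$ be a polynomial of degree at most $Mn$. Suppose that at least $n/2$ of the intervals $[(i-1)/n,i/n)$, $1\le i\le n$, contain a point where $|p|\ge1$. Then $|p|\ge e^{-CM}$ on a subset of $[0,1]$ of measure at least $1/48$, with $C$ absolute.

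*Proof:* Rescale to $[0,n]$ and select one such point from each of these intervals. Let $z_j$ be the complex zeros of $p$, and put

$$Q(x)=\sum_j\frac1{1+|x-z_j|^2}.$$

Each zero contributes at most an absolute constant to the sum of $Q$ over the selected points. Hence at least $n/4$ of them satisfy $Q(x)\le CM$. At least $n/8$ remain after we discard the two end intervals. For each remaining point $x$,

$$\frac{p(x+t)p(x-t)}{p(x)^2}=\prod_j\Big(1-\frac{t^2}{(x-z_j)^2}\Big).$$

Write $\log^-y=\max(0,-\log y)$. For complex $\zeta\ne0$ we have

$$\int_0^1\log^-|1-t^2/\zeta^2|\,dt\le\frac C{1+|\zeta|^2}.$$

Indeed, for $|\zeta|\ge2$ the integrand is at most $2/|\zeta|^2$. For $|\zeta|<2$, use $|1-t^2/\zeta^2|\ge\big|1-t/|\zeta|\big|$, which bounds the integral by $2|\zeta|$.

It follows that $\int_0^1\log^-|p(x+t)p(x-t)|\,dt\le CM$. By Markov's inequality, for a set of $t\in[0,1]$ of measure at least $1/2$, one of the values $|p(x\pm t)|$ is at least $e^{-CM}$. Each point belongs to at most three of the intervals $[x-1,x+1]$. The total measure obtained is at least $n/48$. □

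*Proof of Theorem 5:* Let $n$ be large. All exceptional probabilities below are summable in $n$, so the Borel–Cantelli lemma will give the assertion.

*Step 1: The initial hidden layer.* Since $E|x-X|^{-1/2}\le3$ for $x\in[0,1]$, Markov's inequality gives

$$\prod_{j\ne i}|X_i-X_j|\ge36^{-n}\qquad\text{for all }i\le n, \tag{A5}$$

except with probability $n2^{-n}$. The expected number of occupied intervals in Lemma 3 is at least $(1-1/e)n$. By the bounded difference inequality, at least $n/2$ are occupied, except with probability $2e^{-cn}$. Fix data with both properties.

Let $\gamma\in\mathbf R^n$ be a unit vector. For $v\in[1/2,1]$, put $y_i=e^{-vX_i}$ and $t=e^\beta$. Then

$$\sum_i\gamma_i\sigma(vX_i+\beta)=\frac{tR(t)}{\prod_j(t+y_j)},\qquad R(t)=\sum_i\gamma_i\prod_{j\ne i}(t+y_j).$$

We have $R(-y_i)=\gamma_i\prod_{j\ne i}(y_j-y_i)$ and $|y_j-y_i|\ge|X_j-X_i|/(2e)$. By (A5), $\max_{[-1,0]}|R|\ge e^{-Cn}$. The orthonormal Legendre polynomials on $[1,2]$ of degree less than $n$ are bounded by $C^n$ on $[-1,0]$. Expanding $R$ in them gives $\int_1^2R^2\ge e^{-Cn}$.

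Integrate over $v\in[1/2,1]$ and $\beta\in[0,\log2]$. This shows that the matrix

$$G_{ij}=E_{v,\beta}\big[\sigma(vX_i+\beta)\sigma(vX_j+\beta)\big]$$

has smallest eigenvalue at least $8n\epsilon$, where $\epsilon=e^{-C_1n}$ and $C_1>0$ is absolute. Set $C_0=6C_1$, so that $N\ge\epsilon^{-6}$.

Let $U(w)$ be the $n\times N$ matrix of hidden outputs on the data, and let $U_0=U(w_0)$. Then $E\|U_0U_0^{\mathsf T}/N-G\|^2\le n^2/N$. Except with probability $\epsilon^4$, it follows that

$$\|U_0^{\mathsf T}\gamma\|\ge2\sqrt{nN\epsilon}\qquad\text{for all unit vectors }\gamma .$$

Fix such a $w_0$.

*Step 2: The training path.* If $\|w-w_0\|\le1$, then $\|U(w)-U_0\|\le\sqrt n\le\sqrt{nN\epsilon}$. The gradient of $\Lambda$ with respect to $A$ is $2U(w)^{\mathsf T}/n$ applied to the vector of residuals. Hence

$$\|\nabla\Lambda(w)\|^2\ge4N\epsilon\,\Lambda(w).$$

For $\|w-w_0\|\le2$ and $x\in[0,1]$, direct differentiation gives $|g|\le2\sqrt N$, $\|\nabla_wg\|^2\le CN$, and $\|\nabla_w^2g\|_{\rm op}\le C$. Thus $\|\nabla l\|^2\le CNl$ and $\|\nabla^2\Lambda\|_{\rm op}\le CN$ there. By (5), $\eta_r\le N^{-2}$, so a step from this region has length less than 1.

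Let $\tau$ be the first $r$ with $\|w_r-w_0\|>1$. On $\{r\le\tau\}$, Taylor's formula gives

$$E(\Lambda(w_r)\mid\text{past})\le(1-4\eta_rN\epsilon+C\eta_r^2N^2)\Lambda(w_{r-1})\le(1-\eta_rN\epsilon)^2\Lambda(w_{r-1}).$$

Put $\pi_r=\prod_{s\le r}(1-\eta_sN\epsilon)$. Since $\Lambda(w_0)=1$, induction gives $E[\Lambda(w_{r-1})1_{\{r\le\tau\}}]\le\pi_{r-1}^2$. By telescoping,

$$E\sum_{r\le\tau}\|w_r-w_{r-1}\|\le C\sqrt N\sum_r\eta_r\pi_{r-1}\le\frac C{\epsilon\sqrt N}.$$

Except with probability $C\epsilon$, the path up to $\tau$ therefore has length at most $\epsilon^{-2}N^{-1/2}<1$. On this event $\tau=\infty$ and $w_r$ converges to some $w_\infty$. Since $t_r\to\infty$, we have $\pi_r\to0$, and Fatou's lemma gives $\Lambda(w_\infty)=0$ almost surely on the event.

The limit network $g_\infty(x)=\sum_ja_j\sigma(v_jx+\beta_j)$ thus interpolates the data. The bound on the path also gives $|v_j|\le2$ and $\sum_j|a_j|\le\epsilon^{-2}$.

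*Step 3: The error of the limit.* On $|\operatorname{Im}z|\le1/2$, the function $g_\infty$ is analytic and bounded by $e^{2C_1n}$. It is therefore within $e^{-n}$ of a polynomial of degree at most $C_2n$ on $[0,1]$, with $C_2$ absolute. Apply the Weierstrass theorem to $g^*$. We obtain a polynomial $p$ of degree at most $C_2n$ with

$$\sup_{[0,1]}|p-(g_\infty-g^*)|\le\omega_n,$$

where $\omega_n\to0$ is nonrandom.

Put $\delta=1-\max|g^*|$. Since $g_\infty(X_i)=\pm1$, we have $|p(X_i)|\ge\delta/2$ for all $i$. Lemma 3, applied to $2p/\delta$, shows that $|g_\infty-g^*|\ge c\delta$ on a set of measure at least $1/48$, for an absolute $c\in(0,1)$. Finally,

$$|[g_\infty]_1-g^*|\ge\min\{\delta,|g_\infty-g^*|\}.$$

By dominated convergence, $\lim_r\mathcal E_0(g_r^{(n)})=\mathcal E_0(g_\infty)\ge c^2\delta^2/48$. □

## References

[1] L. Holmström and P. Koistinen, "Using additive noise in back-propagation training," *IEEE Trans. Neural Networks*, vol. 3, pp. 24–38, 1992.

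[2] D. E. Rumelhart, G. E. Hinton, and R. J. Williams, "Learning internal representations by error propagation," in *Parallel Distributed Processing*, vol. 1. Cambridge, MA: MIT Press, 1986.

[3] P. Koistinen and L. Holmström, "Kernel regression and backpropagation training with noise," in *Advances in Neural Information Processing Systems 4*, 1992, pp. 1033–1039.

[4] C. M. Bishop, "Training with noise is equivalent to Tikhonov regularization," *Neural Computation*, vol. 7, pp. 108–116, 1995.

[5] G. An, "The effects of adding noise during backpropagation training on a generalization performance," *Neural Computation*, vol. 8, pp. 643–674, 1996.

[6] Y. Grandvalet, S. Canu, and S. Boucheron, "Noise injection: Theoretical prospects," *Neural Computation*, vol. 9, pp. 1093–1108, 1997.

[7] C. Zhang, M.-H. Hsieh, and D. Tao, "Generalization bounds for vicinal risk minimization principle," arXiv:1811.04351, 2018.

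[8] O. Dhifallah and Y. M. Lu, "On the inherent regularization effects of noise injection during training," arXiv:2102.07379, 2021.

[9] C.-H. Lin, C. Kaushik, E. L. Dyer, and V. Muthukumar, "The good, the bad and the ugly sides of data augmentation: An implicit spectral regularization perspective," arXiv:2210.05021, 2022.

[10] L. Ding, T. Hu, J. Jiang, D. Li, W. Wang, and Y. Yao, "Random smoothing regularization in kernel gradient descent learning," *J. Machine Learning Res.*, vol. 25, 2024.

[11] Z. Ji, J. D. Li, and M. Telgarsky, "Early-stopped neural networks are consistent," in *Advances in Neural Information Processing Systems 34*, 2021.

[12] A. Braun, M. Kohler, S. Langer, and H. Walk, "Convergence rates for shallow neural networks learned by gradient descent," *Bernoulli*, vol. 30, 2024.

[13] S. Drews and M. Kohler, "On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent," *Ann. Inst. Statist. Math.*, vol. 76, 2024.

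[14] M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart, "Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension," in *Advances in Neural Information Processing Systems 36*, 2023.

[15] A. Rakhlin and X. Zhai, "Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon," in *Proc. Conf. Learning Theory*, 2019.

[16] M. Kohler and A. Krzyżak, "Over-parametrized deep neural networks minimizing the empirical risk do not generalize well," *Bernoulli*, vol. 27, 2021.

[17] A. Daniely, "SGD learns the conjugate kernel class of the network," in *Advances in Neural Information Processing Systems 30*, 2017.

[18] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, vol. 10, pp. 627–642, 2000. (The martingale argument for Proposition 2 is of this standard type.)

[19] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*. New York: Wiley, 1985.

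[20] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy, "Convergence of smoothed empirical measures with applications to entropy estimation," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[21] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, pp. 1040–1053, 1982.

[22] S. Oymak and M. Soltanolkotabi, "Overparameterized nonlinear learning: Gradient descent takes the shortest path?" in *Proc. Int. Conf. Machine Learning*, 2019.

[23] H. Donnelly and C. Fefferman, "Nodal sets of eigenfunctions on Riemannian manifolds," *Invent. Math.*, vol. 93, pp. 161–183, 1988.

[24] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989, pp. 148–188.

[25] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press, 2012.

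[26] L. N. Trefethen, *Approximation Theory and Approximation Practice*. Philadelphia: SIAM, 2013.

[27] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, vol. 4, pp. 251–257, 1991.
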